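# On the Number of Continuous Rules in Equitable Partitioning Policies for Planar Robotic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equitable partitioning policy divides a workspace among $m$ agents into subregions of equal workload, and may move the agents in order to keep these subregions small. We ask how many continuous rules such a policy needs if it must succeed from every initial configuration. We consider $m\ge3$ point agents that move without collisions in a convex planar workspace with a positive workload density. Let $\mu(r)$ be the least share of the workload in a disk of radius $r$ centered in the workspace. To guarantee subregions of diameter at most $\delta$, at least $1/\mu(3\delta)$ rules are necessary, and $5/\mu(\delta/4000)$ rules suffice whenever $\mu(\delta/4000)\ge 2/m$. For densities bounded above and away from zero, the answer is therefore $\Theta(\delta^{-2})$, down to $\delta$ of order $m^{-1/2}$. For such densities we also show that the best worst-case distortion attainable with $N$ rules is $\Theta(1/m+1/N^2)$. Rules may use global information. The lower bounds allow labeled agents and nonconvex subregions, while the upper bounds use anonymous agents and power diagrams.

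## I. Introduction

A team of robots can share a stream of tasks by giving each robot a territory with the same workload. In vehicle routing [2] and similar applications the territories should also be small, since a robot has to travel across its own.

Pavone, Arsie, Frazzoli and Bullo [1] study both requirements. They observe that a leader can balance the workload by sweeping a ray around a point, but that this yields thin sectors. They then design continuous, leaderless laws based on power diagrams. The weights balance the workload, while the generators move, avoiding collisions, to improve the shapes of the cells. Balance is proved in [1], whereas good shapes are observed in simulations from random initial positions.

Can a continuous law *guarantee* good shapes, and if not, how much discontinuity is needed? Following Smale [3] and Farber [4], we measure discontinuity by the number of continuous *rules* whose domains cover all initial configurations.

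We obtain three results, all for point agents in a convex planar workspace. First, any policy with $N$ rules sometimes leaves at least $(m-1)/N$ agents on a circle around a prescribed point, with at most one agent inside. For $N=1$ this resembles the arrangement produced by sweeping. It implies a lower bound on the number of rules that keep all cells small. Second, we construct policies that match this bound for every positive density, up to universal factors in the diameter and in the number of rules. Third, for densities bounded above and away from zero, we treat two shape criteria used in [1]. Keeping the isoperimetric ratios of all (convex) cells above a small constant takes $\Theta(m)$ rules. Keeping the distortion within a large constant factor of its optimum takes $\Theta(\sqrt m)$ rules.

The closest earlier results are of three kinds. Steering all configurations to one fixed labeled formation takes exactly $m$ rules (see [5]), but this gives no lower bound when any good formation is acceptable. Configuration spaces of hard disks differ topologically from those of points once the disks are large enough [6], [7], which obstructs spreading agents apart by a single rule. The equipartition theorems of [8], [9] imply that a single continuous anonymous rule with convex cells sometimes makes all cells meet at a given point, provided that $m$ is a prime power. The topological statement behind them fails for all other $m$ [9]. Our lower bound needs neither anonymity nor an arithmetic condition, and we know of no earlier determination of the trade-off between the number of rules and the size of the cells.

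Several tools are borrowed. The lower bound uses Schwarz's join construction [10] and follows the pattern of Gromov's vanishing theorem for amenable covers, as presented in [11]. We replace amenable subgroups by stabilizers of curves, and bounded cohomology by cohomology with generic rank-one coefficients. The upper bound uses the principle that one long displacement in a monotone transport forces many others [12]. Ordering locations along a space-filling curve is a classical routing device [20].

Section II collects the results that we quote, and Section III defines the problem. Sections IV and V prove the lower and upper bounds for the diameter. Section VI treats the other two criteria. Section VII returns to continuous control laws and concludes. Two auxiliary proofs are in the Appendix.

## II. Background

### A. Notation

Throughout, $m\ge3$, and $A\subset\mathbb R^2=\mathbb C$ is compact and convex, with nonempty interior and diameter $D$. The workload $\lambda$ is a probability measure on $A$ whose density is positive almost everywhere. With $B(z,r)$ the closed disk, set
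$$\mu(r)=\min_{z\in A}\lambda(B(z,r)).$$

We call $\lambda$ *nondegenerate* if its density lies between positive constants $\lambda_{\min}$ and $\lambda_{\max}$. In that case $\mu(r)=\Theta(\min\{r^2,1\})$, because for $r\le D$ the set $A\cap B(z,r)$ contains a copy of $A$ scaled by $r/D$. Constants $c,C$, and those implied by $O$ and $\Theta$, depend only on $A,\lambda_{\min},\lambda_{\max}$.

Let $\mathcal F(X)$ be the space of $m$-tuples of distinct points of $X$, and put $\mathcal F=\mathcal F(A)$. An *equitable partition* is a list of $m$ closed sets, called cells, with union $A$ and each of measure $1/m$. Their overlaps are necessarily null.

### B. Equitable Power Diagrams

For $G=(g_1,\dots,g_m)\in\mathcal F$ and weights $w_i$, the power cells are the convex sets
$$V_i=\{x\in A:\ \|x-g_i\|^2-w_i\le\|x-g_j\|^2-w_j\ \text{ for all } j\}.$$
Adding two of the defining inequalities gives
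$$(x-y)\cdot(g_i-g_j)\ge0\qquad(x\in V_i,\ y\in V_j).\tag{1}$$
An *assignment* is a decomposition $\lambda=\sum_i\lambda_i$ into nonnegative measures of mass $1/m$. Its *cost* is $\sum_i\int\|x-g_i\|^2\,d\lambda_i$.

**Theorem II.1** ([13]; see also [1], [8]). *For each $G\in\mathcal F$ there is a unique equitable power diagram $\mathcal V(G)$ with generator positions $G$. It depends continuously on $G$, and the assignment $\lambda_i=\lambda|_{V_i}$ has minimum cost.*

### C. Configuration Spaces and Curves

Let $\mathcal M=\{P\in\mathcal F(\mathbb C):p_1=0,\ p_2=1\}$. This is the complement in $\mathbb C^{m-2}$ of the hyperplanes $p_i=p_j$, where $\{i,j\}\ne\{1,2\}$. It is an iterated bundle of punctured planes [14]. Hence its universal cover $\widetilde{\mathcal M}$ is contractible, and its Euler characteristic is $\pm(m-2)!$. The group $\Gamma=\pi_1(\mathcal M)$ is torsion-free and is the pure mapping class group of the plane with $m$ punctures [15].

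A *curve of* $P\in\mathcal F(\mathbb C)$ is an isotopy class of simple closed curves in $\mathbb C\setminus\{p_1,\dots,p_m\}$ that enclose at least $2$ and at most $m-1$ of the points. The pairs consisting of a configuration and one of its curves form a covering space of $\mathcal F(\mathbb C)$. Over $\mathcal M$, its monodromy is the usual action of $\Gamma$ on the set $\mathcal S$ of curves of the base configuration. A *selection* is a continuous section of this covering over an open set.

We use the following standard facts [15], [16]. Curves are called disjoint if they have disjoint representatives, so that a curve is disjoint from itself.

1. The Dehn twist $T_\alpha\in\Gamma$ about a curve $\alpha$ fixes every curve disjoint from $\alpha$. It commutes with every element that fixes $\alpha$.
2. Let $\sigma\subset\mathcal S$ be finite and nonempty. If no curve is disjoint from all members of $\sigma$, then the stabilizer of $\sigma$ is finite. Otherwise, the essential boundary of the subsurface filled by $\sigma$ is a nonempty finite set of curves, disjoint from one another and from $\sigma$, and preserved by the stabilizer of $\sigma$.

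### D. Two Results on Cohomology

For a homomorphism $\chi:\Gamma\to\mathbb C^*$, let $\mathbb C_\chi$ be the corresponding rank-one coefficient system.

**Theorem II.2** ([17], [18]). *Let $X$ be the complement of finitely many affine hyperplanes in $\mathbb C^n$, some $n$ of which meet in a single point. For $\chi$ in a dense open subset of $\operatorname{Hom}(\pi_1X,\mathbb C^*)$, we have $H^j(X;\mathbb C_\chi)=0$ for $j\ne n$. Consequently, $\dim H^n(X;\mathbb C_\chi)$ is the absolute value of the Euler characteristic of $X$.*

**Theorem II.3** ([19, Chs. III and VII]).

*(a) If a subgroup $\Gamma'\le\Gamma$ has a central element $t$ with $\chi(t)\neq1$, then $H^*(\Gamma';\mathbb C_\chi)=0$.*

*(b) Let $\Gamma$ act on a simplicial complex $J$ so that the stabilizer $\Gamma_s$ of each simplex $s$ fixes its vertices. Then there is a spectral sequence*
$$E_1^{p,q}=\prod_s H^q(\Gamma_s;\mathbb C_\chi)\ \Longrightarrow\ H^{p+q}\big((\widetilde{\mathcal M}\times J)/\Gamma;\mathbb C_\chi\big),$$
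*where $s$ runs over representatives of the orbits of $p$-simplices.*

## III. Problem Formulation

**Definition III.1.** A *rule* consists of

- a relatively open set $U\subset\mathcal F$ of initial configurations;
- a continuous motion $h:U\times[0,1]\to\mathcal F$ with $h(P,0)=P$;
- for each $P\in U$, an equitable partition $(A_1,\dots,A_m)$ such that the final position $q_i=h_i(P,1)$ lies in $A_i$.

A *policy* is a finite list of rules whose domains cover $\mathcal F$. It *guarantees* a property if the outcome of each rule has that property throughout the rule's domain.

A rule may use the labels and positions of all agents. It describes the whole motion, so a controller that switches between a few vector fields along the way may amount to many rules.

We call a rule *regular* if it has three further properties: it commutes with relabeling of the agents, its partition is a power diagram depending continuously on $P$, and each agent ends at the $\lambda$-centroid of its cell.

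The problem is to find the least number of rules that guarantees cells of diameter at most $\delta$. The next lemma shows that Definition III.1 covers laws in which a generator may lie outside its own cell.

**Lemma III.2.** *Moving each $g_i$ linearly to the centroid $\bar g_i$ of its cell in $\mathcal V(G)$ is a motion in $\mathcal F$ that depends continuously on $G$.*

*Proof.* The centroids are interior to their cells, hence distinct, and they depend continuously on $G$. By (1), the nonzero vectors $g_i-g_j$ and $\bar g_i-\bar g_j$ have nonnegative inner product. No convex combination of them vanishes. ∎

## IV. A Lower Bound for Arbitrary Policies

If all cells are small, then a small circle around any point of $A$ encloses a few agents. A policy with few rules would thus select curves using few open sets. We first show that many open sets are needed.

### A. On the Continuous Selection of Curves

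**Lemma IV.1.** *There is a homomorphism $\chi:\Gamma\to\mathbb C^*$ such that*

*(a) $H^{m-2}(\mathcal M;\mathbb C_\chi)\neq0$;*

*(b) for every finite nonempty $\sigma\subset\mathcal S$, the subgroup $\Gamma_\sigma$ fixing each member of $\sigma$ satisfies $H^q(\Gamma_\sigma;\mathbb C_\chi)=0$ for all $q>0$.*

The proof is in the Appendix.

**Theorem IV.2.** *If $\mathcal F$ is covered by $n$ open sets, each admitting a selection, then $n\ge m-1$.*

*Proof.* Fix a disk $B(o,\varepsilon)\subset A$. The similarity $p\mapsto o+\varepsilon p/\max_i|p_i|$ carries $P\in\mathcal M$ into $\mathcal F$ and depends continuously on $P$. Pulling back, we obtain an open cover $O_1,\dots,O_n$ of $\mathcal M$ with selections. On the preimage $\widetilde O_a\subset\widetilde{\mathcal M}$ of $O_a$, the selection is a locally constant $\Gamma$-equivariant map $\alpha_a:\widetilde O_a\to\mathcal S$.

Let $J$ be the join of $n$ copies of $\mathcal S$. Its vertices are the pairs $(a,\alpha)\in\{1,\dots,n\}\times\mathcal S$, and its simplices are the sets of vertices with distinct first entries. Thus $\dim J=n-1$. The stabilizer of a simplex fixes its vertices and is one of the groups $\Gamma_\sigma$.

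Lift to $\widetilde{\mathcal M}$ a partition of unity $(\theta_a)$ subordinate to $(O_a)$. In barycentric coordinates, the formula
$$x\longmapsto\sum_a\theta_a(x)\,(a,\alpha_a(x))$$
defines an equivariant map $\widetilde{\mathcal M}\to J$. It is continuous, since locally it takes values in one closed simplex. Its graph gives a section of the projection
$$Y=(\widetilde{\mathcal M}\times J)/\Gamma\longrightarrow\mathcal M.$$
The projection is therefore injective on cohomology. By Lemma IV.1(a), $H^{m-2}(Y;\mathbb C_\chi)\ne0$.

By Lemma IV.1(b), the terms $E_1^{p,q}$ in Theorem II.3(b) vanish unless $q=0$ and $p\le n-1$. Hence $H^j(Y;\mathbb C_\chi)=0$ for $j\ge n$. It follows that $m-2\le n-1$. ∎

### B. Agents on a Common Circle

Fix $z\in A$. For a final configuration, let $d_1\le\dots\le d_m$ be the distances of the agents from $z$.

**Theorem IV.3.** *Consider a policy with $N$ rules, and put $K=\lceil(m-1)/N\rceil$. For some rule and some initial configuration in its domain,*
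$$d_2=d_3=\dots=d_{K+1}.$$

*Proof.* The case $K=1$ is trivial, so let $2\le K\le m-1$ and suppose that the claim fails. Then the $N(K-1)$ open sets
$$O_{j,b}=\{P\in U_j:\ d_b<d_{b+1}\text{ under rule }j\},\qquad 2\le b\le K,$$
cover $\mathcal F$.

For $P\in O_{j,b}$, the circle with center $z$ and radius $(d_b+d_{b+1})/2$ encloses exactly $b$ final positions. It is a curve of the final configuration and depends continuously on $P$. Lifting the reversed motion to the covering space of curves carries it back to a curve of $P$. This gives a selection on $O_{j,b}$.

Theorem IV.2 now yields $N(K-1)\ge m-1$, contrary to the definition of $K$. ∎

**Theorem IV.4.** *A policy that guarantees cells of diameter at most $\delta$ has at least $1/\mu(3\delta)$ rules.*

*Proof.* Fix $z\in A$ and take the outcome given by Theorem IV.3. Some cell contains $z$. Since $A$ is connected and the cells are closed, another cell meets that one. The agents of both cells lie within $2\delta$ of $z$, so $d_{K+1}=d_2\le2\delta$. At least $K+1$ cells therefore lie in $B(z,3\delta)$, and
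$$\lambda(B(z,3\delta))\ge\frac{K+1}{m}\ge\frac{m-1+N}{Nm}\ge\frac1N.$$
Minimize over $z$. ∎

## V. Policies with Few Rules

The construction starts from a reference configuration with small cells. Each rule places all but a few agents exactly on reference points. A stability estimate then shows that the remaining agents cannot create a large cell, wherever they are.

### A. On the Size of Equitable Power Cells

For $G\in\mathcal F$ with $\mathcal V(G)=(V_1,\dots,V_m)$, define the *reach*
$$R(G)=\max_i\max_{x\in V_i}\|x-g_i\|.$$
Every cell has diameter at most $2R(G)$.

**Lemma V.1.** *Let $R=R(G)=\|x-g_l\|$ with $x\in V_l$. Put $o=(x+g_l)/2$ and $B=A\cap B(o,R/100)$. Then*
$$\|y-g_j\|^2\ge\|g_j-g_l\|^2+R^2/6\qquad(y\in B\cap V_j).\tag{2}$$

*Proof.* Translate and scale so that $x=0$ and $R=1$. Write $y=g_l/2+v$ with $\|v\|\le0.01$, and put $u=g_j-g_l$. By (1), $u\cdot y\ge0$. Also $g_l-y=y-2v$, and
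$$\|u\|\le\|g_j-y\|+\|y-g_l\|\le1.51.$$
Therefore
$$\|g_j-y\|^2=\|u\|^2+2u\cdot(y-2v)+\|g_l-y\|^2\ge\|u\|^2-0.0604+0.49^2>\|u\|^2+\tfrac16.\qquad∎$$

**Lemma V.2.** *If $\mu(r)\ge2/m$, there is a configuration $G^0\in\mathcal F(\operatorname{int}A)$ with $R(G^0)\le100r$.*

*Proof.* The least cost of an assignment is continuous in $G\in A^m$, where we now allow coincident points. Choose $G$ minimizing it. In every optimal assignment, $g_i$ must be the barycenter of $\lambda_i$, so $g_i\in\operatorname{int}A$.

If $g_i=g_j$ with $i\ne j$, cut $\lambda_i+\lambda_j$ into equal halves by a line. This gives another optimal assignment in which the two barycenters differ, which is impossible. Hence $G\in\mathcal F$, and by Theorem II.1 each $g_i$ is the centroid of $V_i$.

Suppose that $R=R(G)>100r$, and use the notation of Lemma V.1. Since $o\in A$, we have $\lambda(B)\ge2/m$. Choose $E\subset B\setminus V_l$ with $\lambda(E)=1/m$. Move generator $l$ to $o$ and assign $E$ to it. Compensate each $j\neq l$ for the loss of $E\cap V_j$ with the measure $m\lambda(E\cap V_j)\,\lambda|_{V_l}$. The result is an assignment.

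Since $g_l$ is the centroid of $V_l$,
$$\int_{V_l}\|y-g_j\|^2d\lambda=\int_{V_l}\|y-g_l\|^2d\lambda+\frac{\|g_j-g_l\|^2}{m}.$$
By (2), the cost therefore changes by
$$\sum_{j\ne l}\int_{E\cap V_j}\Big(\|y-o\|^2-\|y-g_j\|^2+\|g_j-g_l\|^2\Big)d\lambda\le\Big(10^{-4}-\frac16\Big)\frac{R^2}{m}<0.$$
This contradicts minimality, so we may take $G^0=G$. ∎

**Lemma V.3.** *Let $G,G^0\in\mathcal F$, and suppose that at most $n$ points of $G$ are not points of $G^0$. If $\mu(r)>n/m$, then*
$$R(G)\le\max\{20R(G^0),\,100r\}.$$

*Proof.* Write $R=R(G)$ and $R_0=R(G^0)$, and assume $R>20R_0$. For almost every $y$, let $g(y)$ and $g^0(y)$ be the generators whose cells contain $y$ in the two diagrams. With $w_j$ the weights of $\mathcal V(G)$, define on $A$
$$\varphi(y)=\min_j\big(\|y-g_j\|^2-w_j\big),\qquad \psi(p)=\min_{y\in A}\big(\|y-p\|^2-\varphi(y)\big).$$
Then
$$\varphi(y)+\psi(p)\le\|y-p\|^2,\quad\text{with equality for }p=g(y).\tag{3}$$
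The gradient of $\varphi$ in each cell has norm at most $2R$. Since $A$ is convex, $\varphi$ is $2R$-Lipschitz. Define $\varphi_0,\psi_0$ in the same way from $G^0$, and put $u=\psi-\psi_0$ and $v=\varphi_0-\varphi$. Applying (3) to both diagrams gives
$$u(g^0(y))\le v(y)\le u(g(y)).\tag{4}$$

On the set $B$ of Lemma V.1, the second inequality can be improved. By (3) for $G^0$ and the Lipschitz bound,
$$-\psi_0(g(y))\ge\varphi_0(g(y))\ge\varphi_0(y)-2R_0R.$$
Together with (2), this gives
$$u(g(y))\ge v(y)+\|y-g(y)\|^2-2R_0R\ge v(y)+R^2/15\qquad(y\in B).$$
Moreover, $|v(y)-v(o)|\le2(R+R_0)R/100<R^2/40$ on $B$. With $t=v(o)+R^2/40$, we obtain
$$u(g^0(y))\le t<u(g(y))\qquad\text{for almost every }y\in B.\tag{5}$$

Let $S=\{y:u(g(y))>t\}$ and $S_0=\{y:u(g^0(y))>t\}$. Up to null sets, (4) gives $S_0\subset S$, and (5) gives $B\subset S\setminus S_0$. Both diagrams are equitable, so
$$\mu(R/100)\le\lambda(S)-\lambda(S_0)=\frac{\#\{j:u(g_j)>t\}-\#\{j:u(g_j^0)>t\}}m\le\frac nm<\mu(r).$$
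Since $\mu$ is nondecreasing, $R<100r$. ∎

### B. Sorting with Few Ties

A configuration in $\mathcal F(\mathbb R^2)$ is *$k$-sorted* if the agents can be given the ranks $1,\dots,m$, and the ranks split into blocks $I$ of consecutive integers, so that

- $\sum_I(|I|-1)\le k$;
- an agent whose rank is in $I$ has first coordinate in $[\min I,\max I]$;
- an agent whose block is a singleton $\{j\}$ is at $(j,0)$.

At most $2k$ agents then belong to blocks that are not singletons.

**Lemma V.4.** *Let $0\le k\le m-2$ and $N(k+1)>2m$. Then $\mathcal F$ has an open cover $U_1,\dots,U_N$ such that each $U_j$ admits a continuous motion in $\mathcal F(\mathbb R^2)$ from $P$ to a $k$-sorted configuration $P'$. The sets are invariant under relabeling, and the motions commute with it.*

*Proof.* We first choose scores by which to sort. Let $\mathcal P$ be the space of real polynomials on $\mathbb R^2$ of degree at most $m$. Call $f\in\mathcal P$ *bad at* $P$ if it takes at most $m-k-1$ distinct values on $P$.

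Fix $N$ partitions of $\{1,\dots,m\}$, each with $m-k-1$ classes. Consider the tuples $(P,f_1,\dots,f_N)\in\mathcal F(\mathbb R^2)\times\mathcal P^N$ such that $i\mapsto f_j(p_i)$ is constant on the classes of the $j$-th partition, for every $j$. Evaluation at $m$ distinct points maps $\mathcal P$ onto $\mathbb R^m$. These tuples therefore form a submanifold of codimension $N(k+1)>2m$, whose projection to $\mathcal P^N$ has measure zero.

There are finitely many choices of partitions. Hence we can choose $f_1,\dots,f_N$ so that at no configuration are they all bad. We choose them close enough to the first coordinate function that $\partial_1f_j>0$ on $A$. Let $U_j\subset\mathcal F$ be the open set on which $f_j$ is not bad.

Now fix $j$. For $P\in U_j$, write $p_i=(x_i,y_i)$ and $s_i=f_j(p_i)$. Sort the scores $s_i$, and let $\eta$ be the $(k+1)$-th smallest of the $m-1$ consecutive gaps. It is positive and continuous on $U_j$, and it does not depend on the labels. With $\operatorname{sat}(t)=\min\{1,\max\{0,(1+t)/2\}\}$, define
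$$\xi_i=\frac12+\sum_{l=1}^m\operatorname{sat}\Big(\frac{s_i-s_l}{\eta}\Big),\qquad
\tau_i=\sum_{l\ne i}\max\Big\{0,\,1-\frac{|s_i-s_l|}{\eta}\Big\},\qquad p_i'=(\xi_i,\tau_iy_i).$$

Rank the agents by score, breaking ties arbitrarily, and cut the list at every gap of size at least $\eta$. At most $k$ gaps remain uncut, so $\sum_I(|I|-1)\le k$. In the sum defining $\xi_i$, each agent of an earlier block contributes $1$, each agent of a later block contributes $0$, and agent $i$ contributes $1/2$. Thus $\xi_i\in[\min I,\max I]$. For a singleton block, $\tau_i=0$. Hence $P'$ is $k$-sorted.

The motion has two linear stages. The first goes from $(x_i,y_i)$ to $(s_i,y_i)$. It has no collisions, because $(1-t)x+tf_j(x,y)$ is strictly increasing along each horizontal segment of $A$. The second goes from $(s_i,y_i)$ to $p_i'$. If $s_i<s_l$, then $\xi_i<\xi_l$, so the first coordinates stay distinct. If $s_i=s_l$ with $i\neq l$, then $y_i\ne y_l$ and $\tau_i=\tau_l\ge1$, so the second coordinates stay distinct. ∎

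**Lemma V.5.** *Let $\Phi:\mathbb R^2\to\operatorname{int}A$ be a smooth orientation-preserving embedding. Each set $U_j$ of Lemma V.4 carries a regular rule whose partition is $\mathcal V(\Phi(P'))$.*

*Proof.* The identity is joined to $\Phi|_A$ by a continuous path of injective maps $A\to A$. To see this, precompose both maps with homotheties shrinking $A$ toward an interior point, deform the shrunken $\Phi$ to its linearization by rescaling, and use the connectedness of $\operatorname{int}A$ and of $GL_2^+(\mathbb R)$.

This path moves $P$ to $\Phi(P)$. Next follow the image under $\Phi$ of the motion in Lemma V.4, which ends at $\Phi(P')$. Finish with Lemma III.2. Every stage commutes with relabeling. ∎

### C. A Policy with Small Cells

**Theorem V.6.** *If $\mu(\delta/4000)\ge2/m$, there is a policy with at most $5/\mu(\delta/4000)$ rules, all regular, that guarantees cells of diameter at most $\delta$.*

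*Proof.* Put $r=\delta/4000$, and take $G^0$ from Lemma V.2. By thickening a smooth simple arc through its points, choose $\Phi$ as in Lemma V.5 with $\Phi(j,0)=g_j^0$ for $j=1,\dots,m$.

Let $k$ be the largest integer with $2k<m\mu(r)$. Then $0\le k\le m-2$ and $k+1\ge m\mu(r)/2$. Apply Lemmas V.4 and V.5 with
$$N=\Big\lfloor\frac{2m}{k+1}\Big\rfloor+1\le\frac4{\mu(r)}+1\le\frac5{\mu(r)}.$$
Under each rule, at most $2k$ points of $G=\Phi(P')$ are not points of $G^0$. Lemma V.3 gives $R(G)\le2000r$, so every cell has diameter at most $\delta$. ∎

**Remark V.7.** The hypothesis is necessary up to constants. An equitable partition with cells of diameter at most $\delta$ exists only if $\mu(\delta)\ge1/m$.

Theorems IV.4 and V.6, with the estimate for $\mu$ in Section II-A, give the following.

**Corollary V.8.** *Let $\lambda$ be nondegenerate. There is a constant $C$ such that, for $Cm^{-1/2}\le\delta\le D$, the least number of rules that guarantees cells of diameter at most $\delta$ is $\Theta(\delta^{-2})$.*

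## VI. Policies for Other Secondary Objectives

### A. Circular Symmetry of the Cells

The roundness of a convex cell $V$ is measured in [1] by its isoperimetric ratio $Q_V=4\pi\operatorname{area}(V)/\operatorname{per}(V)^2$.

**Corollary VI.1.** *Let $\lambda$ be nondegenerate. There is a constant $c>0$ such that, for $1/m\le Q\le c$, the least number of rules that guarantees convex cells with $Q_V\ge Q$ is $\Theta(Qm)$.*

*Proof.* Every cell has area $\Theta(1/m)$, and a convex cell satisfies $2\operatorname{diam}V\le\operatorname{per}V\le\pi\operatorname{diam}V$. Hence $Q_V=\Theta\big(1/(m\operatorname{diam}^2V)\big)$. Apply Theorems IV.4 and V.6 with suitable constant multiples of $(Qm)^{-1/2}$ as $\delta$. The hypothesis of Theorem V.6 holds when $c$ is small. ∎

Thus reaching *any* partition with uniformly round cells costs, up to a constant, as many rules as reaching one prescribed labeled formation.

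### B. Distortion

The *distortion* of an outcome is
$$L=\sum_i\int_{A_i}\|x-q_i\|^2d\lambda.$$
Without continuity requirements, its minimization is the problem of equal-weight quantization (see [21]). To bound it, we need an embedding that keeps unsorted agents near their intended places.

**Lemma VI.2.** *Let $\lambda$ be nondegenerate. There is a curve $\gamma:[0,1]\to A$ that carries Lebesgue measure to $\lambda$ and satisfies $\|\gamma(s)-\gamma(t)\|\le C|s-t|^{1/2}$. It can be chosen so that, for each $m$, some smooth orientation-preserving embedding $\Phi:\mathbb R^2\to\operatorname{int}A$ satisfies*
$$\|\Phi(\xi,y)-\gamma(\xi/m)\|\le m^{-1/2}\qquad(0\le\xi\le m,\ y\in\mathbb R).$$

The proof is in the Appendix.

**Theorem VI.3.** *Let $\lambda$ be nondegenerate. For all $m\ge3$ and $N\ge1$, the infimum of the worst-case distortion over policies with at most $N$ rules is*
$$\Theta\Big(\frac1m+\frac1{N^2}\Big).$$
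*The upper bound is attained with regular rules.*

*Proof.* We begin with the lower bound. At least half the mass of each cell lies at distance at least $(2\pi\lambda_{\max}m)^{-1/2}$ from its agent. Every outcome therefore satisfies
$$L\ge\frac1{4\pi\lambda_{\max}m}.\tag{6}$$

Fix $z\in A$, take the outcome of Theorem IV.3, and put $\rho^2=K/(8\pi\lambda_{\max}m)$. Then $\rho\le D$ and $\rho^2\ge c/N$. There are two cases.

If $d_2\le\rho$, at least $K$ agents lie in $B(z,\rho)$. Since $\lambda(B(z,2\rho))\le K/(2m)$, their cells have mass at least $K/(2m)$ outside $B(z,2\rho)$. Thus $L\ge K\rho^2/(2m)=4\pi\lambda_{\max}\rho^4$.

If $d_2>\rho$, all agents but at most one are at distance at least $\rho/2$ from $B(z,\rho/2)$. Thus
$$L\ge\Big(\mu(\rho/2)-\frac1m\Big)\frac{\rho^2}4\ge c\rho^4-\frac{\rho^2}{4m}.$$
Since $K\le m$, (6) gives $\rho^2/(4m)\le L$, and so $2L\ge c\rho^4$.

In both cases $L\ge c/N^2$, which together with (6) proves the lower bound.

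For the upper bound with $N\le5$, the single rule of Lemma III.2 gives $L\le D^2$. For $N\ge6$, put $k=\lfloor2m/N\rfloor\le m-2$. Apply Lemmas V.4 and V.5 with the embedding of Lemma VI.2.

Consider the assignment that gives the agent of rank $j$ the image under $\gamma$ of Lebesgue measure on $[(j-1)/m,j/m]$. If $j$ is in the block $I$, this mass lies within $(C+1)\sqrt{|I|/m}$ of the agent's generator in $\Phi(P')$. The cost is therefore at most
$$\frac{(C+1)^2}{m^2}\sum_I|I|^2\le(C+1)^2\,\frac{m+4k^2}{m^2}=O\Big(\frac1m+\frac1{N^2}\Big).$$
By Theorem II.1, the equitable power diagram costs no more. Moving the agents to the centroids does not increase the cost. ∎

## VII. Application and Conclusion

### A. Application

Consider a feedback law for the generators, such as those proposed in [1] to improve the shapes of the cells. Assume that its flow is collision-free and depends continuously on the initial positions. Run it for any fixed time, and then balance the weights. By Lemma III.2, this defines a policy with one rule.

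**Corollary VII.1.** *Let $h:\mathcal F\times[0,1]\to\mathcal F$ be continuous, with $h(P,0)=P$. The supremum over $P$ of the largest cell diameter in $\mathcal V(h(P,1))$ is at least $D/3$. If $\lambda$ is nondegenerate, the supremum of the distortion is at least a positive constant independent of $m$, even after the agents move to the centroids.*

*Proof.* Let $\delta$ be the first supremum. Theorem IV.4 gives $\mu(3\delta)=1$. Since $\lambda$ has full support, $A\subset B(z,3\delta)$ for every $z\in A$, so $3\delta\ge D$. The second claim is Theorem VI.3 with $N=1$. ∎

This is consistent with good behavior from random initial positions. Each set $U_j$ in Lemma V.4 has full measure, so one rule can succeed almost everywhere. The others are needed to cover the remaining configurations.

### B. Conclusion

For convex planar workspaces, we have determined up to constants how the size of equitable cells trades against the number of continuous rules. For nondegenerate densities, a fixed diameter needs a number of rules that stays bounded as the team grows, distortion of optimal order needs $\Theta(\sqrt m)$ rules, and uniformly round cells need $\Theta(m)$.

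Three questions remain. Our policies use global information to choose a rule and to compute ranks, and we do not know whether spatially-distributed policies can match them. The lower bound is specific to the plane, since it uses the fundamental group of the configuration space. Finally, the constant $4000$ has not been optimized, and the sharp constants are unknown even for the uniform square.

## Appendix

*Proof of Lemma IV.1.* For a loop in $\mathcal M$, let $\omega_{ij}$ be the winding number of $p_i-p_j$. The homomorphisms $\Gamma\to\mathbb C^*$ are the maps $\chi=\prod t_{ij}^{\omega_{ij}}$, with one parameter $t_{ij}\in\mathbb C^*$ for each pair other than $\{1,2\}$.

Let a curve $\alpha$ enclose the points indexed by $I$. The twist $T_\alpha$ is represented by one full turn of these points inside $\alpha$, followed by the normalization $p\mapsto(p-p_1)/(p_2-p_1)$. Hence, with a common sign,
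$$\omega_{ij}(T_\alpha)=\pm\big(\mathbf 1_{\{i,j\}\subset I}-\mathbf 1_{\{1,2\}\subset I}\big).$$
Since $2\le|I|\le m-1$, some pair lies in $I$ and some pair does not. These numbers are therefore not all zero. There are finitely many sets $I$, so the condition that $\chi(T_\alpha)\ne1$ for all curves $\alpha$ holds on a dense open set of $\chi$.

Choose such a $\chi$ that also satisfies Theorem II.2 for $\mathcal M$. That theorem applies because the hyperplanes $p_i=0$, $3\le i\le m$, meet in a point. Then $\dim H^{m-2}(\mathcal M;\mathbb C_\chi)=(m-2)!$, which proves (a).

For (b), we use the two facts of Section II-C. If no curve is disjoint from all members of $\sigma$, then $\Gamma_\sigma$ is finite, and so it is trivial.

Otherwise, $\Gamma_\sigma$ permutes the essential boundary curves of the subsurface filled by $\sigma$. Distinct disjoint curves enclose different sets of punctures, and a pure mapping class preserves the enclosed set. Thus $\Gamma_\sigma$ fixes each of these boundary curves. Let $\alpha$ be one of them. The twist $T_\alpha$ belongs to $\Gamma_\sigma$, because $\alpha$ is disjoint from $\sigma$. It is central in $\Gamma_\sigma$, because $\Gamma_\sigma$ fixes $\alpha$. Theorem II.3(a) gives $H^*(\Gamma_\sigma;\mathbb C_\chi)=0$. ∎

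*Proof of Lemma VI.2.* Hilbert's curve $H:[0,1]\to[0,1]^2$ preserves Lebesgue measure and is Hölder continuous with exponent $1/2$. It is a uniform limit of simple polygonal arcs in the open square.

Let $\Psi:[0,1]^2\to A$ be a bi-Lipschitz homeomorphism, for instance a radial one. The image of $\lambda$ under $\Psi^{-1}$ has a Borel density $\beta$ lying between two positive constants. Hence
$$\kappa(t)=\int_0^t\beta(H(s))\,ds$$
is a bi-Lipschitz homeomorphism of $[0,1]$. The map $\kappa^{-1}$ carries Lebesgue measure to $\beta(H(s))\,ds$, which $H$ carries to $\beta(x)\,dx$. The curve $\gamma=\Psi\circ H\circ\kappa^{-1}$ therefore carries Lebesgue measure to $\lambda$, and it is Hölder continuous with exponent $1/2$.

The curve $\gamma$ is a uniform limit of simple arcs in $\operatorname{int}A$, and hence also of smoothly embedded arcs. Choose a smoothly embedded arc, parametrized by $\xi\in[0,m]$, that stays within $\frac12m^{-1/2}$ of $\gamma(\xi/m)$. Extend it slightly at both ends, and take a tubular neighborhood in $\operatorname{int}A$ of radius less than $\frac12m^{-1/2}$. Parametrize this neighborhood by $\mathbb R^2$, with $\xi$ along the arc and $y$ along the normal segments, choosing the sign of $y$ to preserve orientation. This is the required $\Phi$. ∎
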